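# Choosing Enemies in a Polarized and Connected Legislature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Can the weaker party in a legislature become the more influential one by choosing its enemies? In the lobbying model of Das Chaudhury, Leister and Rai (2023), an interest group gains from ideological polarization exactly when its allied party is the more influential, and uniform animosity between the parties never changes which party that is. We give every cross-party pair its own mutual tie, friendly or hostile, within bounds that keep influence positive. If the allied party's internal network is undirected, its advantage in influence is maximized when all its members have the same friends and enemies, and we obtain a necessary and sufficient condition for it to overtake the opposition. If both internal networks are undirected, the condition is a threshold in the modularity of the opposition's matrix of discounted walks. In that case, and within the original model's range of animosity, overtaking requires more than four-fifths of the opposition's initial influence. This constant is sharp, and it falls to one-half if the opposition's network may be directed. We also determine when some pattern of mutual animosity can benefit an interest group whose ally has an undirected network.

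## 1. Introduction

Partisan hostility is seldom spread evenly. A party may feud with one wing of its rival while remaining on good terms with another. Whether such distinctions affect the balance of power matters to anyone who seeks to buy votes.

Das Chaudhury, Leister and Rai (2023), henceforth DLR, study an interest group that pays legislators who care about one another's votes. Ideological polarization helps the group if and only if the party that favors its policy has the greater aggregate influence. DLR model affective polarization as a hostile tie of equal strength between every two members of opposite parties. Such hostility widens the gap in influence and never changes its sign. We ask whether this survives when hostility is selective and, if it does not, how large a deficit a party can overcome.

It does not survive. Consider parties of 45 and 55 legislators with no internal links. The smaller party trails by 10 units of influence when there is no animosity, and by about 50 under uniform animosity of a certain admissible strength. If mutual animosity of the same strength connects it to only 28 of its opponents, it becomes the more influential party.

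Our main results cover all patterns of mutual ties whose strengths lie in a given admissible interval. We assume that the network within the allied party is undirected, and allow a directed network within the opposition. Each tie affects both parties, and the gap in influence is not monotone in the ties. Nevertheless, the gap is maximized by a *common stance*, in which all members of the allied party have the same friends and enemies. This yields an exact test for overtaking. The test depends on the interval only through its width, and on two features of the opposition: whether it divides into leaders and followers, and whether it divides into self-contained factions.

When both internal networks are undirected, only factions matter, and the relevant index is a modularity. Two sharp bounds follow. Within DLR's range of animosity, the allied party needs more than four-fifths of its rival's initial influence. In DLR's baseline model of friendly links, with all links undirected, it needs more than about 36.56% of the seats.

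Finally, we account for the interest group's payments. Animosity always makes them less effective. If both internal networks are undirected, some pattern of mutual animosity nonetheless benefits a group with a small budget exactly when the allied party's influence exceeds the intercentrality of a single opponent. If the allied party's network is regular, a common stance is also the best such pattern for the group, under restrictions on the budget and the curvature of utility.

**Related literature.** Our model is that of DLR, which builds on Battaglini and Patacchini (2018). The link between linear network games and Bonacich centrality, and the notion of intercentrality, are due to Ballester et al. (2006).

The closest work asks how connecting two communities changes their standing. Golub and Lever (2010) and Aguirre et al. (2013) show that a few connecting links can greatly change the communities' shares of eigenvector centrality, and that the choice of connectors matters. Sun et al. (2021) give formulas for the effect of a structural intervention on Bonacich centralities and find the single bridge that maximizes aggregate activity. Dasaratha (2020) compares the centralities of groups in stochastic block models. We optimize a difference of centralities exactly, over all signed ties between two given finite networks. Our proof compares the links of two agents, as do the arguments of Belhaj et al. (2016) on efficient networks, and combines this comparison with a maximum principle.

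Della Lena and Merlino (2022) study learning with hostile links between two groups, and Hiller (2017) studies the formation of signed networks. Stewart et al. (2019) show that the arrangement of influence can bias a vote between equally large parties. Che et al. (2026) study divide-and-conquer through sequential attacks and beliefs. Modularity was developed for community detection (Newman, 2006; Leicht and Newman, 2008), has been interpreted as a covariance along random walks (Delvenne et al., 2010), and has been used to measure polarization in Congress (Waugh et al., 2009). Here it emerges from equilibrium behavior as a measure of a party's vulnerability.

## 2. Model

There are $n$ legislators, $n_F\ge1$ in party $F$ and $n_A\ge1$ in party $A$. Each votes for policy $f$ or policy $a$. Party $F$ and the interest group favor $f$. The network within party $P$ is $\mathbb G_{PP}=[g_{ij}]$, where $g_{ij}\in[0,1]$ measures how much $i$ values voting like $j$, and $g_{ii}=0$. It is *undirected* if it is symmetric.

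### 2.1. Objective of legislators

A legislator loses $\sigma>0$ by voting against her party's policy. By voting for $f$ she obtains $u(m_i)+\epsilon_i$, where $m_i$ is the payment promised to her. The private shocks $\epsilon_i$ are independent and uniform on $[-\frac1{2\theta},\frac1{2\theta}]$. The function $u$ is continuous with $u(0)=0$. It is twice continuously differentiable for $m>0$, with $u'>0>u''$ and $u'(m)\to\infty$ as $m\to0$.

Legislator $i$ also obtains $\delta g_{ij}$ by voting like a member $j$ of her own party, and $h_{ij}/(2\theta)$ by voting like a member $j$ of the other party. We call $h_{ij}$ a *tie*, and require
$$h_{ij}\in[\underline h,\bar h],\qquad \underline h\le0\le\bar h,\qquad w\equiv\bar h-\underline h>0 .$$
A *pattern* specifies all ties. Let $\mathbb H$ collect the ties from $F$ to $A$, and $\mathbb H'$ those from $A$ to $F$. The pattern is *mutual* if $\mathbb H'=\mathbb H^\top$.

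Set $\beta=2\theta\delta$. DLR's baseline model has ties in $[0,\beta]$. Their model of affective polarization sets every tie equal to $-\tilde\alpha$.

Let $q_i$ be the probability that $i$ votes for $f$, and let $\chi_i$ equal $1$ on $F$ and $-1$ on $A$. Interior best responses satisfy
$$\mathbb K\left(\mathbf q-\tfrac12\mathbf 1\right)=\theta\big(\mathbf u(\mathbf m)+\sigma\boldsymbol\chi\big),\qquad
\mathbb K=\begin{bmatrix}\mathbb I-\beta\mathbb G_{FF}&-\mathbb H\\-\mathbb H'&\mathbb I-\beta\mathbb G_{AA}\end{bmatrix}. \tag{1}$$

**[Assumption 1]** The spectral radii of $\beta\mathbb G_{FF}$ and $\beta\mathbb G_{AA}$ are below one, and voting probabilities are interior.

Given $\beta$ and the ties, the solution of (1) is interior when $\theta(u(M)+\sigma)$ is small, where $M>0$ is the group's budget.

Define $\mathbb X_P=(\mathbb I-\beta\mathbb G_{PP}^\top)^{-1}\ge0$. Its entry $x_{jk}$ is the discounted number of walks from $k$ to $j$ within $P$. Without cross-party ties, the influence of $j$ is $I_j^0=\sum_kx_{jk}$. We call $R_j=\sum_kx_{kj}$ her *susceptibility*. The two coincide in an undirected network. The *initial influences* of the parties are
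$$y=\sum_{i\in F}I_i^0,\qquad z=\sum_{j\in A}I_j^0 .$$

**[Assumption 2]** Either (i) $w\max\{y,z\}<1$, or (ii) $\underline h=0$ and $w^2yz<1$.

For ties in $[-\tilde\alpha,0]$, case (i) is exactly DLR's bound on affective polarization. Case (ii) covers their baseline model, where $\beta n<1$ (see the proof of Corollary 2). Both assumptions are maintained throughout.

### 2.2. Objective of the interest group

The group chooses $\mathbf m\ge0$ with $\sum_im_i\le M$ to maximize the expected number of votes for $f$. Define the influence vector $\boldsymbol{\mathcal I}=(\mathbb K^\top)^{-1}\mathbf 1$, with entries $I_i$, party blocks $\boldsymbol{\mathcal I}_P$ and party totals $I_P$. By (1), the group's equilibrium payoff is
$$\mathcal Q^*=\frac n2+\theta W+\theta\sigma\Delta,\qquad W=\max_{\mathbf m}\sum_iI_i\,u(m_i),\qquad \Delta=I_F-I_A. \tag{2}$$

We say that $F$ *leads* if $\Delta>0$. Ideological polarization strictly benefits the group if and only if $F$ leads. In that case the group also expects a majority, however small its budget.

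## 3. Equilibrium and the balance of influence

The equation $\mathbb K^\top\boldsymbol{\mathcal I}=\mathbf 1$ can be written as
$$\boldsymbol{\mathcal I}_P=\mathbb X_P\,\mathbf c_P,\qquad c_i=1+\sum_{j\notin P}h_{ji}I_j\quad\text{for } i\in P. \tag{3}$$

**Lemma 1.** *Under every pattern, $\mathbb K$ is invertible, and $c_i>0$ and $I_i>0$ for all $i$. If $\bar h=0$, then $I_i\le I_i^0$ for all $i$, with at least one strict inequality unless all ties vanish.*

**Proof.** In the Appendix. ∎

Hence the optimal investment vector is unique and strictly positive, and it equalizes $I_iu'(m_i)$ across legislators.

### 3.1. Common stances

A *common stance* is a mutual pattern $\mathbb H=\mathbf 1\mathbf t^\top$ with $\mathbf t\in[\underline h,\bar h]^{n_A}$. Every member of $F$ then has the same tie $t_j$ with opponent $j$. Put
$$\ell=\sum_{j\in A}t_jI_j^0,\qquad \ell'=\sum_{j\in A}t_jR_j,\qquad p=\mathbf t^\top\mathbb X_A\mathbf t .$$
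Note that $|yp|\le w^2yz<1$.

**Lemma 2.** *Under the common stance $\mathbf t$,*
$$\Delta=\frac{y(1+\ell)(1-\ell')}{1-yp}-z=\frac{y\,\Gamma(\mathbf t)-z}{1-yp},\qquad \Gamma(\mathbf t)=1+(\ell-\ell')+(zp-\ell\ell'). \tag{4}$$

**Proof.** By (3), $\boldsymbol{\mathcal I}_A=\mathbb X_A(\mathbf 1+I_F\mathbf t)$ and $I_F=y(1+\mathbf t^\top\boldsymbol{\mathcal I}_A)$. Thus $I_F=y(1+\ell+pI_F)$ and $I_A=z+\ell'I_F$. Solving gives (4). ∎

Uniform animosity has $\Gamma=1$, and (4) reduces to DLR's formula $\Delta=(y-z)/(1-\tilde\alpha^2yz)$. The next result shows that nothing is gained by going beyond common stances.

**Proposition 1.** *Suppose $\mathbb G_{FF}$ is undirected. Every pattern that maximizes $\Delta$ among mutual patterns generates the same influence vector as some common stance. Thus the maximal gap is the maximum of (4) over $\mathbf t\in[\underline h,\bar h]^{n_A}$.*

**Proof outline.** Ideology tilts the vote of each member of $F$ by some amount. Divide this tilt by her influence. At an optimum, a member with a higher ratio is assigned ties that give her a weakly higher $c_i$. A maximum principle on the network within $F$ shows that the members with the highest and lowest ratios must then have the same $c_i$. Once $c_i$ is constant on $F$, the rows of $\mathbb H$ can be averaged without changing anyone's influence. The complete proof is in the Appendix. ∎

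In particular, the optimum cannot be improved by assigning different opponents to different members, or by shielding the party's most central members from hostility.

### 3.2. When can the weaker party lead?

For a faction $S\subseteq A$, define
$$\iota(S)=\frac1z\sum_{j\in S}I_j^0,\qquad \varsigma(S)=\frac1z\sum_{j\in S}R_j,\qquad \pi(S)=\frac1z\sum_{j,k\in S}x_{jk}.$$
If a walk within $A$ is drawn with probability proportional to its discounted weight, these are the probabilities that it ends in $S$, starts in $S$, and does both. The *hierarchy* and *cohesion* of $S$ are
$$\eta(S)=\iota(S)-\varsigma(S),\qquad \mu(S)=\pi(S)-\iota(S)\varsigma(S).$$
Hierarchy is positive when the faction leads more than it follows. Cohesion is the covariance between starting and ending in $S$, so $\mu(S)\le\frac14$.

**Proposition 2.** *Suppose $\mathbb G_{FF}$ is undirected. There is a mutual pattern under which $F$ leads if and only if*
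$$\frac zy<1+\max_{S\subseteq A}\Big\{wz\,\eta(S)+(wz)^2\mu(S)\Big\}. \tag{5}$$
*When (5) holds, $F$ leads under the common stance with tie $\bar h$ toward a maximizing faction and tie $\underline h$ toward the rest of $A$.*

**Proof.** By Proposition 1 and Lemma 2, $F$ can lead if and only if $z/y<\max_{\mathbf t}\Gamma(\mathbf t)$.

The function $\Gamma$ is quadratic, and the coefficient of $t_j^2$ is $zx_{jj}-I_j^0R_j$. Cutting walks at their first visit to $j$ shows that the walks within $A$ that visit $j$ have total weight $I_j^0R_j/x_{jj}$. (This is the decomposition behind intercentrality.) All walks together have weight $z$, so the coefficient is non-negative. Hence $\Gamma$ is convex in each coordinate and attains its maximum at a vertex $\mathbf t=\underline h\mathbf 1+w\mathbf 1_S$.

Adding $\tau\mathbf 1$ to $\mathbf t$ adds $\tau z$ to both $\ell$ and $\ell'$, and adds $\tau(\ell+\ell')+\tau^2z$ to $p$. This leaves $\Gamma$ unchanged. The value at the vertex is therefore
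$$\Gamma(w\mathbf 1_S)=1+wz\,\eta(S)+(wz)^2\mu(S).\qquad∎$$

Condition (5) involves the range of ties only through its width. For the purpose of taking the lead, befriending one faction works exactly as well as antagonizing its complement with the same intensity.

Hierarchy vanishes when the opposition's network is undirected. Let
$$\mathcal M_A=\max_{S\subseteq A}\big\{\mu(S)+\mu(A\setminus S)\big\}=2\max_{S\subseteq A}\mu(S).$$
This is the largest modularity, in the sense of Newman (2006), of a division of the weighted network $\mathbb X_A$ into at most two parts. It is at most $\frac12$, with equality exactly when $A$ splits into two unlinked factions of equal influence.

**Corollary 1.** *Suppose both internal networks are undirected. Some mutual pattern lets $F$ lead if and only if*
$$\frac zy<1+\frac{(wz)^2}{2}\,\mathcal M_A. \tag{6}$$
*Under Assumption 2(i) this requires $y>\frac45z$. The constant $\frac45$ is sharp, even if all ties are hostile or zero.*

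**Proof.** Condition (6) is (5) with $\eta=0$. Under Assumption 2(i), its right side is below $\frac54$. For sharpness, take empty internal networks with $n_A$ even and $n_F/n_A\in(\frac45,1)$. Then $\mathcal M_A=\frac12$, and (6) holds for $\bar h=0$ and $-\underline h$ slightly below $1/n_A$. ∎

Intuitively, mutual animosity magnifies the advantage of the stronger side. A party that is weaker than its rival may still be stronger than one of the rival's factions. By confining the feud to that faction, it turns the magnification in its own favor. Links between the rival's factions draw the rest of the rival party into the feud.

**Example 1.** Let $n_F=45$ and $n_A=55$, with empty internal networks and ties in $[-0.018,0]$. Table 1 follows from Lemma 2.

*Table 1. Party influence under three patterns*

| Pattern | $I_F$ | $I_A$ | $\Delta$ |
|---|---|---|---|
| No animosity | 45.00 | 55.00 | −10.00 |
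| All of $F$ against all of $A$ | 2.27 | 52.75 | −50.48 |
| All of $F$ against 28 members of $A$ | 37.72 | 35.99 | 1.73 |

**Example 2.** Let $\mathbb G_{AA}$ be undirected and regular of degree $D$, with second-largest eigenvalue $\lambda_2$. The projection of $\mathbf 1_S$ orthogonally to $\mathbf 1$ has squared length at most $n_A/4$. Hence
$$\mathcal M_A\le\frac{1-\beta D}{2(1-\beta\lambda_2)} .$$
Take $n_A=62$, $D=30$ and $\beta=0.03$. Two disjoint cliques have $\mathcal M_A=\frac12$. A balanced complete bipartite network with a perfect matching removed has $\lambda_2=1$, so $\mathcal M_A<0.052$. Every member has initial influence 10 in both networks, and uniform animosity cannot tell them apart. Yet the margin in (6) is more than nine times as large in the first.

Because friendly ties are covered, Corollary 1 also settles an extremal question in DLR's baseline model. Here the internal networks may vary as well. Let $\nu^*\approx0.3656$ be the unique real root of $\nu^3-6\nu^2+13\nu-4$.

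**Corollary 2.** *Suppose all links are undirected, ties lie in $[0,\beta]$, and $\beta n<1$. If $F$ leads, then $n_F/n>\nu^*$. Conversely, fix $\nu\in(\nu^*,1)$ and let $n_F=\lfloor\nu n\rfloor$. For all large $n$, party $F$ leads in some undirected, unweighted network with $\beta n<1$.*

**Proof.** In the Appendix. ∎

For instance, let $n=100$ and $\beta=0.0099$. Suppose 37 legislators form a clique and the other 63 have no links among themselves. The 37 lead if they all befriend the same 31 opponents. They do not lead if they befriend none of their opponents, or all of them.

### 3.3. Directed links

Without any symmetry, the structure of the internal networks ceases to matter.

**Proposition 3.** *Let the internal networks be arbitrary.*

**(a)** *There is a pattern, not necessarily mutual, under which $F$ leads if and only if $z/y<1+wz$.*

**(b)** *Under Assumption 2(i), leading requires $y>\frac12z$. The constant is sharp even for mutual patterns and an empty network within $F$.*

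**Proof.** In the Appendix. ∎

The restriction on $\mathbb G_{FF}$ in Propositions 1 and 2 cannot be dropped. Let $F$ consist of ten leaders and ten followers, each follower being susceptible to every leader, with $\beta=0.8$. Let $A$ consist of 150 unlinked members, and let ties lie in $[-0.006,0]$. Then $y=100$ and $z=150$, so (5) fails and no common stance lets $F$ lead. However, mutual ties of $-0.006$ between all of $A$ and the ten leaders give $I_F\approx95.6$ and $I_A\approx72.9$.

## 4. Affective polarization and the interest group

Now let ties lie in $[-\tilde\alpha,0]$. By Lemma 1, every nonzero pattern strictly lowers $W$. Uniform animosity also weakly lowers $\Delta$ when $y\le z$, so it then always hurts the group.[^1] Selective animosity can help under a much weaker condition than $y>z$.

[^1]: Under the normalization $u(0)=0$, the second case listed in Proposition 5(d) of the arXiv version of DLR therefore does not arise.

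**Proposition 4.** *Suppose ties lie in $[-\tilde\alpha,0]$ and $\mathbb G_{FF}$ is undirected.*

**(a)** *If $R_j=I_j^0$ and $y\le(I_j^0)^2/x_{jj}$ for every $j\in A$, then every nonzero mutual pattern strictly hurts the interest group relative to no animosity, for all $\sigma$ and $M$.*

**(b)** *Otherwise, some common stance against a single member of $A$ strictly benefits the group whenever $u(M)/\sigma$ is sufficiently small.*

**Proof.** In the Appendix. ∎

In an undirected network, $R_j=I_j^0$ always holds and $(I_j^0)^2/x_{jj}$ is the intercentrality of $j$. The group can therefore gain as soon as its whole party outweighs the least intercentral opponent.

The group's payoff in (2) also rewards inequality in influence, because payments can be targeted. This could favor treating members of $F$ differently. The following conditions rule that out.

**Proposition 5.** *Suppose ties lie in $[-\tilde\alpha,0]$ and $\mathbb G_{FF}$ is undirected with equal row sums. Suppose also that $u(M)\le\sigma$ and $u'(m)^2\le2\sigma|u''(m)|$ on $(0,M]$. Then every pattern that maximizes $\mathcal Q^*$ among mutual patterns generates the same influence vector, and hence the same investments and payoff, as some common stance.*

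**Proof.** In the Appendix. ∎

For $u(m)=\sqrt m$, the two conditions on $u$ amount to $M\le\sigma^2$. That is, no feasible payment by itself outweighs ideology.

## 5. Conclusion

The distribution of cross-party hostility can decide which party is the more influential, and therefore whether ideological polarization works for or against an interest group. With mutual ties, a party whose internal network is undirected does best when its members agree on their enemies. Whether this suffices to take the lead depends on the hierarchy and cohesion of its rival's factions, as stated exactly in (5).

Two cases remain unresolved. When the allied party's network is directed and ties are mutual, (5) is sufficient for leading (Lemma 2 needs no symmetry) and the inequality in Proposition 3(a) is necessary, but we have no exact test. We also do not know the group's preferred pattern outside the conditions of Propositions 4(a) and 5.

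## References

Aguirre, J., Papo, D., and Buldú, J. M. (2013). Successful strategies for competing networks. *Nature Physics*, 9, 230–234.

Ballester, C., Calvó-Armengol, A., and Zenou, Y. (2006). Who's who in networks. Wanted: The key player. *Econometrica*, 74, 1403–1417.

Battaglini, M., and Patacchini, E. (2018). Influencing connected legislators. *Journal of Political Economy*, 126, 2277–2322.

Belhaj, M., Bervoets, S., and Deroïan, F. (2016). Efficient networks in games with local complementarities. *Theoretical Economics*, 11, 357–380.

Che, Y.-K., Huang, J., and Lim, W. (2026). First they came for the others: A theory of divide-and-conquer. arXiv:2607.12371.

Das Chaudhury, R., Leister, C. M., and Rai, B. (2023). Influencing a polarized and connected legislature. *Games and Economic Behavior*, 142, 833–850. arXiv:2205.07486.

Dasaratha, K. (2020). Distributions of centrality on networks. *Games and Economic Behavior*, 122. arXiv:1709.10402.

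Della Lena, S., and Merlino, L. P. (2022). Group identity, social learning and opinion dynamics. arXiv:2110.07226.

Delvenne, J.-C., Yaliraki, S. N., and Barahona, M. (2010). Stability of graph communities across time scales. *PNAS*, 107, 12755–12760.

Golub, B., and Lever, C. (2010). The leverage of weak ties: How linking groups affects inequality. Working paper.

Hiller, T. (2017). Friends and enemies: A model of signed network formation. *Theoretical Economics*, 12, 1057–1087.

Leicht, E. A., and Newman, M. E. J. (2008). Community structure in directed networks. *Physical Review Letters*, 100, 118703.

Newman, M. E. J. (2006). Modularity and community structure in networks. *PNAS*, 103, 8577–8582.

Stewart, A. J., et al. (2019). Information gerrymandering and undemocratic decisions. *Nature*, 573, 117–121.

Sun, Y., Zhao, W., and Zhou, J. (2021). Structural interventions in networks. arXiv:2101.12420.

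Waugh, A. S., et al. (2009). Party polarization in Congress: A network science approach. arXiv:0907.3509.

## APPENDIX

**Proof of Lemma 1**

Both cases of Assumption 2 give $w^2yz<1$, and every tie has absolute value at most $w$. If $\mathbb K^\top\boldsymbol\xi=0$, then
$$\|\boldsymbol\xi_F\|_1\le wy\|\boldsymbol\xi_A\|_1,\qquad \|\boldsymbol\xi_A\|_1\le wz\|\boldsymbol\xi_F\|_1 .$$
Hence $\boldsymbol\xi=0$, and $\mathbb K$ is invertible.

Choose $L_F,L_A>0$ such that
$$y(1+\bar hL_A)\le L_F,\qquad z(1+\bar hL_F)\le L_A,\qquad 1+\underline hL_P>0\ \text{ for both } P.$$
In case (i), take $L_F=L_A=\zeta/(1-\bar h\zeta)$ with $\zeta=\max\{y,z\}$. Then $1+\underline hL_P=(1-w\zeta)/(1-\bar h\zeta)>0$. In case (ii), solve the first two conditions with equality. The solution is positive because $\bar h^2yz<1$.

Consider the compact convex set of non-negative vectors whose party totals are at most $L_F$ and $L_A$. On this set every $c_i$ in (3) is positive, and the right side of (3) maps the set into itself. By Brouwer's theorem the set contains the unique solution of (3). Since $\mathbb X_P\ge\mathbb I$ entrywise, $I_i\ge c_i>0$.

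If $\bar h=0$, then $c_i\le1$ for all $i$, and $c_i<1$ whenever some $h_{ji}<0$. The last claim follows from (3). ∎

**Optimal mutual patterns**

Propositions 1 and 5 rest on the following lemma. Write $\mathbb H_l$ for row $l$ of $\mathbb H$. Under a mutual pattern, $c_l=1+\mathbb H_l\boldsymbol{\mathcal I}_A$ for $l\in F$.

**Lemma 3.** *Suppose $\mathbb G_{FF}$ is undirected. Fix $\mathbf d\in\mathbb R^n$, and let $\mathbb H$ maximize $\boldsymbol{\mathcal I}^\top\mathbf d$ among mutual patterns. Put $\mathbf s=\mathbb K^{-1}\mathbf d$ and, for $l\in F$, put $r_l=s_l/I_l$ and $e_l=\mathbb H_l\mathbf s_A$. Then some $i\in F$ maximizes both $r_l$ and $c_l$ over $F$, some $k\in F$ minimizes both, and*
$$r_kc_k\ge d_k+e_k, \tag{7}$$
$$r_k(2c_k-1)\ge d_k, \tag{8}$$
$$(r_i-r_k)c_i+2r_k(c_i-c_k)\le d_i-d_k. \tag{9}$$
*Moreover, if $c_i=c_k$, then some common stance generates the same influence vector as $\mathbb H$.*

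**Proof.** *Step 1: first-order conditions.* The objective is $\mathbf 1^\top\mathbb K^{-1}\mathbf d$. Its derivative with respect to the mutual tie between $l\in F$ and $j\in A$ is
$$I_ls_j+I_js_l=I_l(s_j+r_lI_j).$$
Since $I_l>0$, optimality implies that for every $\mathbf t\in[\underline h,\bar h]^{n_A}$,
$$\mathbf t^\top(\mathbf s_A+r_l\boldsymbol{\mathcal I}_A)\le e_l+r_l(c_l-1). \tag{10}$$
Taking $\mathbf t^\top=\mathbb H_{l'}$ gives
$$e_{l'}-e_l\le r_l(c_l-c_{l'})\qquad\text{for all } l,l'\in F. \tag{11}$$
Adding (11) to the same inequality with $l$ and $l'$ exchanged yields $(r_l-r_{l'})(c_l-c_{l'})\ge0$. Let $i$ and $k$ be members whose pairs $(r_l,c_l)$ are lexicographically largest and smallest, respectively. They have the stated extremal properties.

*Step 2: maximum principle.* Let $\mathbb B=\mathbb I-\beta\mathbb G_{FF}$. We have $\mathbb B\mathbf s_F=\mathbf d_F+\mathbf e$ and, because $\mathbb B$ is symmetric, $\mathbb B\boldsymbol{\mathcal I}_F=\mathbf c_F$. The vector $\boldsymbol\xi=\mathbf s_F-r_i\boldsymbol{\mathcal I}_F$ is non-positive and vanishes at $i$. Therefore
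$$d_i+e_i-r_ic_i=(\mathbb B\boldsymbol\xi)_i=-\beta\sum_{l\in F}g_{il}\xi_l\ge0. \tag{12}$$
The same argument applied to $\mathbf s_F-r_k\boldsymbol{\mathcal I}_F\ge0$ gives (7).

*Step 3: combining the inequalities.* Setting $\mathbf t=0$ and $l=k$ in (10) gives $e_k+r_k(c_k-1)\ge0$. Together with (7), this proves (8). Next, (12), (7) and (11) with $(l,l')=(k,i)$ give
$$r_ic_i-r_kc_k\le d_i-d_k+e_i-e_k\le d_i-d_k-r_k(c_i-c_k).$$
This rearranges to (9).

*Step 4: averaging.* Suppose $c_i=c_k$, so that $c_l$ is constant on $F$. Let $\mathbf t=\mathbb H^\top\boldsymbol{\mathcal I}_F/I_F$. This is a convex combination of the rows of $\mathbb H$, so it is feasible. By construction, $(\mathbf 1\mathbf t^\top)^\top\boldsymbol{\mathcal I}_F=\mathbb H^\top\boldsymbol{\mathcal I}_F$. Also $\mathbb H_l\boldsymbol{\mathcal I}_A=c_k-1$ for every $l\in F$, so $\mathbf 1\mathbf t^\top\boldsymbol{\mathcal I}_A=\mathbb H\boldsymbol{\mathcal I}_A$. Thus $\boldsymbol{\mathcal I}$ also solves (3) under the common stance $\mathbf t$, and that system has a unique solution. ∎

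**Proof of Proposition 1**

A maximizer exists by continuity and compactness. Apply Lemma 3 with $\mathbf d=\boldsymbol\chi$, so that $d_i=d_k=1$. We claim that $r_k>0$.

Under Assumption 2(ii), ties are non-negative, so $c_k\ge1$. The claim then follows from (8).

Under Assumption 2(i), we use the standard device of switching the signs of one side of a signed network. The equation $\mathbb K\mathbf s=\boldsymbol\chi$ reads
$$(\mathbb I-\beta\mathbb G_{FF})\mathbf s_F=\mathbf 1+(-\mathbb H)(-\mathbf s_A),\qquad (\mathbb I-\beta\mathbb G_{AA})(-\mathbf s_A)=\mathbf 1+(-\mathbb H)^\top\mathbf s_F .$$
Hence $(\mathbf s_F,-\mathbf s_A)$ is the influence vector for the transposed internal networks and the mutual pattern $-\mathbb H$, whose ties lie in $[-\bar h,-\underline h]$. These changes preserve $y$, $z$, $w$ and the spectral radii. Lemma 1 therefore gives $\mathbf s_F>0$, which proves the claim.

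Both terms on the left of (9) are now non-negative, and the right side is zero. Since $r_k>0$, we obtain $c_i=c_k$. The last part of Lemma 3 completes the proof. ∎

**Proof of Corollary 2**

Let $\nu=n_F/n$. Row sums within $F$ are below $n_F$, so
$$y<\frac{n_F}{1-\beta n_F}<\frac{n_F}{1-\nu}. \tag{13}$$
Hence $\beta y<n_F/n_A$, and likewise $\beta z<n_A/n_F$. Assumption 2(ii) therefore holds with $w=\beta$.

If $F$ leads, Corollary 1 gives $z/y<1+(\beta z)^2/4$. Since $(\beta z)^2<z/y$, it follows that $(\beta z)^2<\frac43$. The function $\xi\mapsto\xi/(1+\beta^2\xi^2/4)$ increases on $[0,2/\beta]$, and $n_A\le z<2/\beta$. Thus
$$y>\frac{z}{1+\beta^2z^2/4}\ge\frac{n_A}{1+\beta^2n_A^2/4}>\frac{n_A}{1+(1-\nu)^2/4}.$$
Combining this with (13) yields
$$\frac{(1-\nu)^2}{\nu}<1+\frac{(1-\nu)^2}{4}. \tag{14}$$
This is equivalent to $\nu^3-6\nu^2+13\nu-4>0$. The cubic is strictly increasing, so $\nu>\nu^*$.

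Conversely, let $F$ be a clique, let $A$ have no internal links, and set $\beta=1/(n+1)$. Link every member of $F$ to the same set $S$ of $\lfloor n_A/2\rfloor$ opponents. As $n\to\infty$,
$$\frac zy\to\frac{(1-\nu)^2}{\nu},\qquad \beta z\to1-\nu,\qquad \mu(S)\to\frac14 .$$
For $\nu>\nu^*$, inequality (14) shows that $z/y<\Gamma(\beta\mathbf 1_S)$ for all large $n$. By Lemma 2, $F$ leads. ∎

**Proof of Proposition 3**

(a) By (3) and Lemma 1, $I_F\le y(1+\bar hI_A)$ and $I_A\ge z(1+\underline hI_F)$. If $I_F>I_A$, these imply
$$\frac1y-\bar h\le\frac1{I_F}<\frac1z-\underline h ,$$
and so $z/y<1+wz$. Conversely, set all ties from $A$ to $F$ equal to $\bar h$, and all ties from $F$ to $A$ equal to $\underline h$. Both initial inequalities become equalities, and
$$\Delta=\frac{y-z+wyz}{1-\underline h\bar hyz}.$$
This is positive when $z/y<1+wz$.

(b) Necessity follows from (a), since $wz<1$. For sharpness, fix $\beta$. Let $A$ consist of $N$ leaders and $N$ followers, each follower being susceptible to every leader. The spectral radius is zero and $z=2N+\beta N^2$. The set $S$ of leaders has
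$$\eta(S)=\frac{\beta N}{2+\beta N},\qquad \mu(S)=\varsigma(S)\big(1-\iota(S)\big)\ge0 .$$
Fix $\lambda\in(\frac12,1)$, and let $F$ consist of $\lfloor\lambda z\rfloor$ unlinked members. For $N$ large and $wz$ slightly below one, $z/y<1+wz\,\eta(S)$. Proposition 2 then gives a mutual pattern under which $F$ leads. ∎

**Proof of Proposition 4**

By (4), a common stance changes the gap by
$$\Delta-(y-z)=\frac{y\,(\ell-\ell'+yp-\ell\ell')}{1-yp}. \tag{15}$$

(a) The hypothesis $R_j=I_j^0$ gives $\ell=\ell'$. It also gives
$$\Big(\mathbb I-\tfrac\beta2\big(\mathbb G_{AA}+\mathbb G_{AA}^\top\big)\Big)\boldsymbol{\mathcal I}^0_A=\mathbf 1,$$
where $\boldsymbol{\mathcal I}^0_A=(I_j^0)_{j\in A}$ is strictly positive. The non-negative symmetric matrix $\frac\beta2(\mathbb G_{AA}+\mathbb G_{AA}^\top)$ therefore has spectral radius below one. So $\mathbb X_A^{-1}$ has a positive definite symmetric part, and hence so does $\mathbb X_A$. Thus $\sqrt p$ is a norm of $\mathbf t$. For $\mathbf t\le0$, the triangle inequality gives
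$$\sqrt p\le\sum_j|t_j|\sqrt{x_{jj}}\le\frac1{\sqrt y}\sum_j|t_j|I_j^0=\frac{|\ell|}{\sqrt y}.$$
Hence (15) is non-positive. By Proposition 1, no mutual pattern raises $\Delta$. Every nonzero pattern strictly lowers $W$, by Lemma 1 and the positivity of optimal investments. It therefore strictly lowers $\mathcal Q^*$.

(b) Take $t_j=-\varepsilon$ for one $j$, and set all other coordinates to zero. Expression (15) then has the sign of
$$\varepsilon(R_j-I_j^0)+\varepsilon^2(yx_{jj}-I_j^0R_j).$$
Susceptibilities and initial influences both sum to $z$ over $A$. If they differ anywhere, some $j$ has $R_j>I_j^0$, and the expression is positive for small $\varepsilon>0$. If they agree everywhere, the failure of the hypothesis of (a) provides a $j$ with $yx_{jj}>(I_j^0)^2$, and the expression is positive for $\varepsilon=\tilde\alpha$.

In either case $\Delta$ rises by some $\gamma>0$ that does not depend on $\sigma$ or $M$, while $W$ falls by at most $(y+z)u(M)$. By (2), the group gains whenever $u(M)/\sigma<\gamma/(y+z)$. ∎

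**Proof of Proposition 5**

Let $\mathbb H$ maximize $\mathcal Q^*$ among mutual patterns, and let $\mathbf m$ be the associated investment vector. Then $\mathbb H$ also maximizes $\boldsymbol{\mathcal I}^\top\mathbf d$ for the fixed vector $\mathbf d=\mathbf u(\mathbf m)+\sigma\boldsymbol\chi$, so Lemma 3 applies.

Since $u(M)\le\sigma$, we have $\mathbf d_F\ge0$ and $-\mathbf d_A\ge0$. The equation $\mathbb K\mathbf s=\mathbf d$ reads
$$\mathbf s_F=\mathbb X_F^\top\big(\mathbf d_F+(-\mathbb H)(-\mathbf s_A)\big),\qquad -\mathbf s_A=\mathbb X_A^\top\big(-\mathbf d_A+(-\mathbb H)^\top\mathbf s_F\big).$$
All coefficients are non-negative. Substituting the first equation into the second gives a contraction in the $\ell_1$ norm, with modulus at most $w^2yz<1$. Iterating from zero shows that $-\mathbf s_A\ge0$. Hence $e_k\ge0$, and (7) gives $r_kc_k\ge\sigma$. By (9),
$$2\sigma\Big(\frac{c_i}{c_k}-1\Big)\le2r_k(c_i-c_k)\le u(m_i)-u(m_k). \tag{16}$$

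We next show that
$$u(m_i)-u(m_k)\le2\sigma\log\frac{c_i}{c_k}. \tag{17}$$
This is immediate if $m_i\le m_k$, since $c_i\ge c_k$. Suppose $m_i>m_k$. The curvature condition says that $u+2\sigma\log u'$ is non-increasing on $(0,M]$. Together with $I_iu'(m_i)=I_ku'(m_k)$, this gives
$$u(m_i)-u(m_k)\le2\sigma\log\frac{u'(m_k)}{u'(m_i)}=2\sigma\log\frac{I_i}{I_k}.$$
The non-negative matrix $\mathbb X_F$ has equal row sums, and $\boldsymbol{\mathcal I}_F=\mathbb X_F\mathbf c_F$ with $c_k\le c_l\le c_i$ for all $l\in F$. Hence $I_i/I_k\le c_i/c_k$, which proves (17).

Since $\log\xi<\xi-1$ for $\xi>1$, inequalities (16) and (17) force $c_i=c_k$. The last part of Lemma 3 completes the proof. ∎
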